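# Unbounded torque and a Fuller phenomenon on component-wise quaternion terminal sliding surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a spacecraft can actually slide on the quaternion non-singular terminal sliding surface with component-wise exponent $\alpha\in(0,1)$, equal gains and a constant reference. First, the share of initial rotation axes whose sliding motion meets a torque singularity is shown to tend to exactly one half as the initial error angle tends to zero. Then, an explicit critical angle is found, about $7.6^\circ$ for $\alpha=9/11$. Motions that start at or below it meet at most one singularity, while above it an open set of motions meets infinitely many in finite time. For $\alpha>1/2$ the phenomenon persists under bounded relay control with sufficient gain: from an open set of states, sliding is lost and recovered infinitely often. Moreover, the least peak acceleration that keeps a singular maneuver in a thin boundary layer is determined asymptotically. Finally, every odd monotone finite-time nonlinearity, applied equally to the three components, is shown to produce accumulating singularities beyond $90^\circ$.

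## I. Introduction

Finite-time attitude regulation is attractive for satellites that carry a manipulator, since the base must settle before a capture begins. Terminal sliding mode control is a common way to obtain it. For a scalar error, the constraint $\dot e=-|e|^\alpha\operatorname{sgn}(e)$ gives finite-time convergence and requires an acceleration of size $\alpha|e|^{2\alpha-1}$. Hence sliding needs only bounded control if $\alpha>1/2$, and the non-singular formulation of [1] also removes the singularity of the reaching phase.

In [2], Giordano and Cenedese combine this formulation with the quaternion sliding variable of [3]. For the base of a space manipulator they use

$$s=\gamma^{-1}\omega^{1/\alpha}+\operatorname{sgn}_+(\eta)\,\epsilon, \tag{1}$$

where $(\eta,\epsilon)$ is the error quaternion, $\omega$ is the angular velocity error, $\gamma>0$, and the power is signed and component-wise. Their convergence theorem on the surface $\mathcal S=\{s=0\}$ assumes that $\mathcal S$ is invariant.

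It is known that terminal attitude controllers can contain divergent quotients. A singularity in the design of [4] is pointed out in [5], and a denominator is bounded away from zero in [2] itself. In [6], [7] the power is regularized for small error components off the sliding surface, but retained on it. The regularized geometric design in [8] guarantees convergence to a neighborhood of the target. A different route is taken in [9], where powers of the quaternion norm are used without sliding. The accumulation of infinitely many switchings in finite time is classical in optimal control [10] and in second-order sliding modes (see [11]), where it is generated by a discontinuous vector field.

To the best of the author's knowledge, it has not been determined which motions *on* the surface (1) run into a singularity, or how many times. The following answers are given here.

*i)* For small errors, asymptotically half of the initial attitudes lead to a singularity. For the exponent $9/11$ used in [2], at least 37% of the rotation axes do so at every error angle in $(0,\pi)$ (Theorem 1).

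*ii)* The largest possible number of singularities jumps from one to infinity when the initial angle exceeds

$$\theta_c=2\arctan\kappa,\qquad \kappa=\max_{0\le u\le1}h(u),\qquad h(u)=\frac{u^\alpha-u}{1+u^{1+\alpha}}. \tag{2}$$

The motions with infinitely many singularities are characterized (Theorem 2). This accumulation occurs in a continuous vector field with forward unique solutions, and away from the target.

*iii)* For $\alpha>1/2$, the accumulation survives bounded relay control and matched disturbances, provided the gain has an explicit margin over the disturbance. With a larger margin, motions starting on $\mathcal S$ still converge in finite time (Theorem 3).

*iv)* The asymptotic cost of a thin boundary layer is found with its exact constant (Theorem 4), and the obstruction is extended to other component-wise nonlinearities (Theorem 5).

## II. Assumptions and notation

The reference attitude is constant, and $\alpha\in(0,1)$ unless otherwise stated. The exponents $\alpha$ and $1/\alpha$ are signed, as in $u^\alpha=|u|^\alpha\operatorname{sgn}(u)$, and act on vectors component-wise. The function $\operatorname{sgn}_+$ is the sign, with value $1$ at zero.

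The error angle $\theta$ is defined by $\eta=\cos(\theta/2)$ and $\|\epsilon\|=\sin(\theta/2)$. Initial errors of exactly $\pi$ are excluded, and the quaternion is chosen with $\eta>0$. The estimates below keep $\eta$ positive on all intervals considered, so an attitude is identified with a point $\epsilon=(x,y,z)$ of the open unit ball.

With $\mathrm j$ the imaginary unit, set

$$\zeta=x+\mathrm jy=\rho e^{\mathrm j\varphi},\qquad W=|x|^{1+\alpha}+|y|^{1+\alpha},$$

where $\varphi$ is followed continuously in time. Define also

$$D(u,v)=u^\alpha v-uv^\alpha,\qquad m=\max_{0\le u\le 1}(u^\alpha-u)=(1-\alpha)\alpha^{\alpha/(1-\alpha)}.$$

Then $0<D(u,v)\le mv^{1+\alpha}$ for $0<u<v$. The symbols $C,c_1,c_2$ denote positive constants that may change between estimates.

## III. Dynamical model

Multiply time by $\gamma^\alpha/2$ and set $w=\gamma^{-\alpha}\omega$. The error kinematics of [2] become

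$$\dot\eta=-\epsilon^Tw,\qquad \dot\epsilon=\eta w-\epsilon\times w, \tag{3}$$

and $s=w^{1/\alpha}+\epsilon$. Note that $\|\dot\epsilon\|\le\|w\|$. Body-frame error kinematics have the opposite sign in the cross product and reduce to (3) under $(\epsilon,w)\mapsto(-\epsilon,-w)$.

A *motion* is a solution of (3) with continuous $w$. Its physical angular acceleration is $\gamma^{2\alpha}\dot w/2$. Since the inertia matrix of the space manipulator is invertible, bounded generalized forces make $w$ locally Lipschitz, whatever the arm does.

The vector $\sigma=w+\epsilon^\alpha$ has the same component signs as $s$. From $\sum_i|\epsilon_i|^{1+\alpha}\ge\|\epsilon\|^{1+\alpha}$ it follows that

$$\dot\theta\le-2\left(\|\epsilon\|^\alpha-\|\sigma\|\right)\qquad\text{for }\epsilon\ne0. \tag{4}$$

A *sliding motion* has $\sigma\equiv0$. By (4) it reaches the origin in finite time. Its equations are

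$$\dot x=-\eta x^\alpha-D(y,z),\qquad \dot y=-\eta y^\alpha+D(x,z),\qquad \dot z=-\eta z^\alpha-D(x,y). \tag{5}$$

They are invariant under the 24 signed permutations with determinant one, called *symmetries* below. Direct computation gives

$$\dot\varphi=\frac{W}{\rho^2}\big(z-\eta H(\varphi)\big)-z^\alpha,\qquad H(\varphi)=\frac{D(y,x)}{W}, \tag{6}$$

$$\frac{\dot W}{1+\alpha}=-\eta\left(|x|^{2\alpha}+|y|^{2\alpha}\right)-z^\alpha D(y,x). \tag{7}$$

The function $H$ is odd, has period $\pi/2$, and equals $h(\tan\varphi)$ on $[0,\pi/4]$. Thus $\max|H|=\kappa$. Moreover, $H$ is the tangent of the angle from $(x,y)$ to $(x^\alpha,y^\alpha)$, so $\theta_c$ is twice the largest angle between a planar vector and its component-wise power. (The constant $\kappa$ also occurs as the numerical index of the real plane with the $\ell_{1+\alpha}$ norm [12]; this fact is not used.)

A time $t_0$ is a *singular instant* of a sliding motion if $\epsilon_i(t_0)=0\ne\dot\epsilon_i(t_0)$ for some $i$. By (5), this happens exactly on

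$$\Sigma=\{\epsilon:\ \text{one component is zero and the other two have distinct nonzero moduli}\}.$$

Near a singular instant,

$$|\dot w_i(t)|\sim\alpha\,|\dot\epsilon_i(t_0)|^\alpha\,|t-t_0|^{\alpha-1}, \tag{8}$$

so no bounded torque can produce the motion. The field (5) is not Lipschitz, and uniqueness must be settled first.

**Lemma 1.** *Sliding motions are unique in forward time, and the coordinate axes are forward invariant. If motions $\epsilon^{(k)}$ on $[0,\infty)$ satisfy $\epsilon^{(k)}(0)\to\epsilon_0$ and $\sup_t\|\sigma^{(k)}\|\to0$, then they converge uniformly, together with their derivatives, to the sliding motion from $\epsilon_0$.*

*Proof.* By (7), $\dot W\le(1+\alpha)\kappa W$. Hence the $z$ axis is invariant, and by symmetry so are the others. On an axis the equation is smooth away from the origin, and the origin cannot be left by (4). The field is also smooth where $xyz\ne0$.

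At a point of $\Sigma$ with $x=0$, one has $\dot x\neq0$, so $x$ can be used as the independent variable. The resulting equations are continuous in $x$ and Lipschitz in $(y,z)$, which gives uniqueness.

Up to symmetry, the remaining points have $x=0$ and $y=z>0$. Near them, with $d=z-y$,

$$\dot x=-\eta x^\alpha+O(|d|),\qquad \dot d=-(y+z)x^\alpha+O(|x|+|d|).$$

For $e=d-(y+z)x/\eta$, the terms in $x^\alpha$ cancel from $\dot e$. Therefore $\frac{d}{dt}(|x|+|e|)\le C(|x|+|e|)$ almost everywhere. By Gronwall's inequality the motion stays on the line $x=d=0$, where the equation is smooth.

For the last claim, (4) confines the motions to a compact subset of the ball. The Arzelà–Ascoli theorem and uniqueness give convergence on bounded intervals. After the settling time $T$ of the limit, (4) gives $\|\epsilon^{(k)}\|\le\max\{\|\epsilon^{(k)}(T)\|,\sup_t\|\sigma^{(k)}\|^{1/\alpha}\}$. Convergence of the derivatives follows from (3). ∎

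## IV. Singularities of the terminal sliding mode

### A. Attitudes that lead to a singularity

The planes $\epsilon_i=0$ and $\epsilon_i=\pm\epsilon_l$ cut the space into 48 congruent cones. Under the symmetries, 24 of them are copies of $\mathcal G$ and 24 are copies of its mirror image $\mathcal B$, where

$$\mathcal G=\{0<y<x<z\},\qquad \mathcal B=\{0<x<y<z\}.$$

The cross product distinguishes the two families.

**Lemma 2.** *(a) A sliding motion starting in $\mathcal G$ can leave it only through $x=y$.*

*(b) Suppose in addition that initially $y/x<u$ and $\tan(\theta/2)\le h(u)$ for some $u\in(0,1)$. Then the motion stays in $\mathcal G$ until $x=y=0$, and it has no singular instant. If $\alpha\ge1/2$, its velocity $w$ is Lipschitz.*

*(c) A sliding motion starting in $\mathcal B$ with $\psi:=\arctan(y/z)<\pi/4-m\theta/2$ has a singular instant.*

*Proof.* (a) In $\mathcal G$, one has $\dot x<0$ and

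$$z\dot x-x\dot z=-\eta D(x,z)-zD(y,z)-xD(y,x)<0.$$

Thus $x/z$ decreases, and an exit point with $x>0$ has $x<z$. Such a point cannot have $y=0$, because there $\dot y=D(x,z)>0$. An exit point with $x=0$ has $y=0$ as well.

(b) Since $\theta$ decreases, $z\le\eta h(u)$ at all times. By (6), $\dot\varphi<0$ whenever $y=ux>0$. Hence $y/x<u$ persists, and the exit occurs at $x=y=0$. The motion then stays on the axis.

Before the exit, $Q=\|\epsilon\|x^\alpha$ decreases. Since $x/z$ is bounded away from one and $z\ge\|\epsilon\|/\sqrt3$,

$$c_1Q\le D(x,z)=zx^\alpha\big(1-(x/z)^{1-\alpha}\big)\le Q.$$

Whenever $y^\alpha<c_1Q$, one has $\dot y>0$, so $y^\alpha/Q$ increases. Consequently $y^\alpha\ge c_2Q$ throughout. Equations (5) now give $|\dot\epsilon_i|\le C\epsilon_i^\alpha$ for each $i$, and so $|\dot w_i|\le C\epsilon_i^{2\alpha-1}$. The same bound holds for the nonzero component on the axis.

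(c) In $\mathcal B$,

$$z\dot y-y\dot z=-\eta D(y,z)+zD(x,z)+yD(x,y)\le mz^\alpha(y^2+z^2).$$

Together with (4), this shows that $\psi+m\theta/2$ does not increase. Moreover,

$$\frac{d}{dt}\left(y^{1-\alpha}-x^{1-\alpha}\right)=(1-\alpha)\left(\frac{D(x,z)}{y^\alpha}+\frac{D(y,z)}{x^\alpha}\right)>0.$$

The motion leaves $\mathcal B$ in finite time, and these two facts give $x<y<z$ at the exit point. Hence $x=0$ there, and the point lies in $\Sigma$. ∎

**Theorem 1.** *Let $P(\theta)$ be the normalized area of the set of axes $n\in\mathbb S^2$ for which the sliding motion from $\sin(\theta/2)\,n$ has a singular instant. Then*

$$P(\theta)\ge\frac12-\frac{\sqrt3}{\pi}\,m\theta\quad(0<\theta<\pi),\qquad \lim_{\theta\to0}P(\theta)=\frac12.$$

*If $\alpha\ge1/2$, the acceleration is bounded on a set of axes whose normalized area also tends to $1/2$.*

*Proof.* By Lemma 1 and transversality, the set in question is open up to a null set.

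The area element of $\mathbb S^2$ is $dn_1\,d\psi$, and $0<n_1<1/\sqrt3$ in $\mathcal B$. So the part of $\mathcal B\cap\mathbb S^2$ not covered by Lemma 2(c) has area at most $m\theta/(2\sqrt3)$. Multiplying by $24/(4\pi)$ gives the lower bound.

For fixed $u<1$ and small $\theta$, Lemma 2(b) applies to the 24 copies of $\mathcal G\cap\{y<ux\}$. Their normalized area tends to $1/2$ as $u\to1$. This proves the remaining claims. ∎

### B. The critical angle

Near a coordinate axis, the kinematics turn the transverse velocity by half the error angle. If this exceeds the largest angular distortion of the nonlinearity, the motion must spiral. The next lemma makes this precise in a form that tolerates errors.

Call $f$ a *terminal nonlinearity* if it is continuous, odd, nondecreasing, positive on $(0,1]$, and $I(r)=\int_0^r du/f(u)$ is finite. Then

$$u/f(u)\le I(u)\to0\qquad\text{as }u\downarrow0. \tag{9}$$

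Let $f$ act component-wise, and write $f(\zeta)=f(x)+\mathrm jf(y)$.

**Lemma 3.** *Let $f$ be a terminal nonlinearity with $|\arg(f(\zeta)/\zeta)|\le\beta$ for all $\zeta\ne0$. Let $\bar\theta\in(2\beta,\pi)$ and $\bar\epsilon=(0,0,\sin(\bar\theta/2))$. There is $\mu>0$ such that every sufficiently small open ball $N$ centered at $\bar\epsilon$ contains a concentric open ball $N'$ with the following property. If a motion starts in $N'$ and satisfies*

$$\epsilon\in N,\qquad \zeta\ne0,\qquad \|w+f(\epsilon)\|\le\mu|f(\zeta)| \tag{10}$$

*on $[0,T)$, then $T<\infty$, $\epsilon(T)\in N$, and on $[0,T)$*

$$|\dot\zeta|\le2|f(\zeta)|,\qquad \dot\varphi\ge\mu|\dot\zeta|/\rho>0. \tag{11}$$

*If $\zeta(T)=0$, then $\varphi\to+\infty$ as $t\uparrow T$.*

*Proof.* Set

$$4\mu=\min\Big\{\cos(\bar\theta/2),\ \min_{|\chi|\le\beta}\sin(\bar\theta/2-\chi)\Big\}>0.$$

By (3), $\dot\zeta=(\eta-\mathrm jz)(w_1+\mathrm jw_2)+\mathrm jw_3\zeta$. Under (10), $w$ is bounded, and (9) gives $\rho=o(|f(\zeta)|)$. Hence, for small $N$,

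$$\dot\zeta=-\big(e^{-\mathrm j\bar\theta/2}+E\big)f(\zeta),\qquad |E|\le2\mu\le\tfrac12.$$

It follows that $0<|\dot\zeta|\le2|f(\zeta)|$ and $\dot\varphi=\operatorname{Im}(\dot\zeta/\zeta)\ge2\mu|f(\zeta)|/\rho$. This proves (11).

Let $F(u)=\int_0^uf$, and define $\lambda>0$ by $2F(\lambda)=F(x)+F(y)$. Then $\lambda\le\max\{|x|,|y|\}$, so

$$2f(\lambda)\dot\lambda=\operatorname{Re}\big(\overline{f(\zeta)}\,\dot\zeta\big)\le-2\mu|f(\zeta)|^2\le-2\mu f(\lambda)^2.$$

Thus $\frac{d}{dt}I(\lambda)\le-\mu$ and $T\le I(\rho(0))/\mu$. The speed is bounded, so for small $N'$ the motion cannot reach $\partial N$ within this time.

Finally, (11) gives $\dot\varphi\ge-\mu\frac{d}{dt}\ln\rho$, which proves the last claim. ∎

For $f(u)=u^\alpha$, Section III shows that one may take $2\beta=\theta_c$.

**Theorem 2.** *(a) A sliding motion has at most one singular instant at which $\theta\le\theta_c$.*

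*(b) A sliding motion has infinitely many singular instants if and only if it starts off the coordinate axes and first meets one of them at an angle $\theta>\theta_c$. The instants then accumulate at that meeting time.*

*(c) The set $\mathcal Z$ of initial attitudes in (b) is open. It contains no attitude with $\theta\le\theta_c$, and it contains all off-axis attitudes sufficiently close to any point of a coordinate axis with $\theta>\theta_c$.*

*Proof.* (a) At such an instant, a symmetry gives $y=0<x<z$. The determinant can be adjusted because the sign of the zero component is free. Then $\dot y>0$, and the motion enters $\mathcal G$ with $y/x$ arbitrarily small. Lemma 2(b), with $u$ a maximizer of $h$, excludes later singular instants.

(b) *Sufficiency.* Apply Lemma 3 at the meeting point, placed on the positive $z$ axis by a symmetry. A sliding motion starting in $N'$ off the axis can cease to satisfy (10) only by reaching $\zeta=0$. It therefore does so in finite time, with $\varphi\to+\infty$. Whenever $\varphi\in\frac\pi2\mathbb Z$ and $0<\rho<z$, it lies in $\Sigma$. The given motion is in $N'$ shortly before the meeting, so it has infinitely many singular instants.

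*Necessity.* Let $T$ be the first time on an axis, the origin included. No singular instant occurs from $T$ on. By the start of the proof of (a) and Lemma 2(a), between two singular instants the two smallest moduli of the components become equal. At an accumulation time these moduli are therefore equal, and the smallest is zero. So $T$ is the only possible accumulation time. If there are infinitely many instants, then $T>0$, and (a) gives $\theta(T)\ge\theta_c$.

It remains to exclude $\theta(T)=\theta_c$. Place $\epsilon(T)$ on the positive $z$ axis. Near $T$, (7) gives $\dot W\le-c_1W^{2\alpha/(1+\alpha)}$. Integration up to $T$ yields $\rho^{1-\alpha}\ge c_2(T-t)$, and hence $W/\rho^2\le C/(T-t)$.

The function $z-\eta\kappa$ is continuously differentiable and vanishes at $T$, so it is $O(T-t)$. Let $\varphi^*$ be a maximizer of $H$. Since $H$ is bounded and is smooth near $\varphi^*$, one has $\kappa-H(\varphi)\le C(\varphi-\varphi^*)^2$. Thus (6) gives

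$$\dot\varphi\le C\left(1+\frac{(\varphi-\varphi^*)^2}{T-t}\right),$$

with the same $C$ for all translates of $\varphi^*$ by multiples of $\pi/2$.

Choose $t_0$ close to $T$ with $4C\sqrt{T-t_0}<1$, and then a translate with $\varphi(t_0)<\varphi^*-\sqrt{T-t_0}$. The curve $\varphi^*-\sqrt{T-t}$ cannot be reached from below: at a contact $\dot\varphi\le2C$, while the curve has a larger slope. So $\varphi$ is bounded above.

Near $T$, singular instants occur only when $\varphi\in\frac\pi2\mathbb Z$, and there $\dot\varphi=z\rho^{\alpha-1}-z^\alpha>0$. Each such level is crossed at most once, and upward. There are thus finitely many singular instants, a contradiction.

(c) The sufficiency proof shows that the open set $N'\cap\{\zeta\ne0\}$ lies in $\mathcal Z$ for every $\bar\theta>\theta_c$. Up to symmetry, every motion from $\mathcal Z$ visits one of these sets. By Lemma 1, so do all nearby motions. The exclusion of $\theta\le\theta_c$ follows from (a). ∎

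### C. Closed loop with bounded control

A bounded controller must leave the surface near each singular instant. One might expect this to destroy the spiral at small scales. For $\alpha>1/2$ it does not, because the transverse acceleration needed away from the crossings is of order $\rho^{2\alpha-1}$, which tends to zero.

**Assumption 1.** *The velocity $w$ is locally Lipschitz, and there is $a>0$ such that $\dot w_i\operatorname{sgn}(s_i)\le-a$ for almost every time with $s_i\ne0$, for $i=1,2,3$.*

This holds for all Filippov solutions of the relay loop $\dot w=-K\operatorname{sgn}(s)+\delta$, provided the lumped disturbance satisfies $|\delta_i|\le K-a$.

For a positive, continuously differentiable function $b(t)$, define the *tube* by

$$|w_i+g(\epsilon_i,b)|<b^\alpha\quad(i=1,2,3),\qquad g(u,b)=u\,(u^2+b^2)^{(\alpha-1)/2}.$$

**Lemma 4.** *Let $\alpha>1/2$. The tube contains the states with $\|\sigma\|<b^\alpha/2$, and $\|\sigma\|\le3b^\alpha$ on its closure. Under Assumption 1, a motion starting in the tube cannot first reach its boundary at a time when*

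$$(\epsilon_i^2+b^2)^{(\alpha-1)/2}|\dot\epsilon_i|+2b^{\alpha-1}|\dot b|<a\qquad(i=1,2,3). \tag{12}$$

*Proof.* Differentiation gives $|\partial_ug|\le(u^2+b^2)^{(\alpha-1)/2}$ and $|\partial_bg|\le\frac{1-\alpha}{2}b^{\alpha-1}$. Integrating the second bound gives $|g(u,b)-u^\alpha|\le b^\alpha/2$, which proves both inclusions.

Suppose that $r_i=w_i+g(\epsilon_i,b)$ first reaches modulus $b^\alpha$ at a time when (12) holds. Just before that time, $r_i$, $\sigma_i$ and $s_i$ have the same nonzero sign, and (12) holds by continuity. Hence $\frac{d}{dt}(|r_i|-b^\alpha)<0$ almost everywhere there, a contradiction. ∎

**Theorem 3.** *Let $\alpha\in(1/2,1)$, and consider motions satisfying Assumption 1.*

*(a) Let $a\ge1$ and $\bar\theta\in(\theta_c,\pi)$. There is an open set of initial states $(\epsilon,w)$, containing points of $\mathcal S$ with angle $\bar\theta$, from which every motion has infinitely many sliding intervals in finite time, separated by excursions from $\mathcal S$. This set does not depend on $a$.*

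*(b) If $a\ge24$, every motion starting on $\mathcal S$ reaches $(\epsilon,w)=(0,0)$ in finite time and stays there.*

*Proof.* (a) Use Lemma 3 with $f(u)=u^\alpha$, for which $\rho^\alpha\le|f(\zeta)|\le\sqrt2\rho^\alpha$. Choose $\nu>0$ with $3\nu^\alpha=\mu$, and set $b=\nu\rho$. The open set is

$$\{\epsilon\in N',\ \|\sigma\|<(\nu\rho)^\alpha/2\}.$$

Let $[0,T)$ be the maximal interval on which $\epsilon\in N$, $\rho>0$, and the state is in the tube. Then (10) holds on this interval, and

$$|\dot\zeta|\le3\rho^\alpha,\qquad |\dot b|\le3\nu\rho^\alpha,\qquad \dot z=-\eta z^\alpha+O(\rho^\alpha).$$

The left side of (12) is therefore $O(\rho^{2\alpha-1})$ for $i=1,2$, and at most $\eta z^{2\alpha-1}+O(\rho^{2\alpha-1})$ for $i=3$. The implied constants are uniform for small $N$.

Fix $a_1\in(\cos(\bar\theta/2),1)$, and take $N$ so small that these quantities are at most $a_1$. Lemma 3 gives $T<\infty$ and $\epsilon(T)\in N$. Lemma 4 excludes an exit from the tube with $\rho(T)>0$. Hence $\rho(T)=0$, and $\varphi$ increases to $+\infty$.

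For large $k$, let $J_k$ be the time interval on which $\varphi-k\pi/2\in[\pi/6,\pi/3]$, and let $\rho_k$ be the value of $\rho$ at its start. By (11), $|\frac{d}{dt}\ln\rho|\le\dot\varphi/\mu$, so $\rho$ stays within a fixed factor of $\rho_k$ on $J_k$. Since $\dot\varphi\le3\rho^{\alpha-1}$, the length of $J_k$ is at least $c_1\rho_k^{1-\alpha}$.

On $J_k$ one has $|x|,|y|\ge\rho/2$. For large $k$, it follows that $|\frac{d}{dt}\epsilon_i^\alpha|\le a_1$ for all $i$. Each $|\sigma_i|$ then decreases at rate at least $1-a_1$ while it is nonzero, starting from at most $\mu\rho_k^\alpha$. Because $\rho_k^\alpha=o(\rho_k^{1-\alpha})$, the motion slides on the second half of $J_k$ for all large $k$.

Between $J_k$ and $J_{k+1}$ the attitude crosses $\Sigma$. By (8) and the Lipschitz continuity of $w$, the motion cannot slide on a whole neighborhood of that time.

(b) Take $\nu=6^{-1/\alpha}$ and $b=\nu\|\epsilon\|$. In the closed tube, $\|\sigma\|\le\|\epsilon\|^\alpha/2$ and $\|w\|\le3\|\epsilon\|^\alpha$. Since $\nu<1/6$ and $\nu^{\alpha-1}<6$, the left side of (12) is at most

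$$3\nu^{\alpha-1}(1+2\nu)\|\epsilon\|^{2\alpha-1}<24.$$

The motion thus stays in the tube while $\epsilon\ne0$. By (4), $\dot\theta\le-\|\epsilon\|^\alpha$, so it reaches $(0,0)$ in finite time.

From that time on, use the constant $b=\nu r$, with $r\in(0,1)$ arbitrary. In this tube, (4) gives $\|\epsilon\|\le r$, hence $\|w\|\le3r^\alpha$, and (12) holds again. The tube is never left, and letting $r\to0$ concludes the proof. ∎

### D. Cost of a boundary layer

In [2], exact sliding is relaxed to $|s_i|\le\Phi$. Fix an initial attitude $\epsilon_0$. Let $U(\Phi)$ be the infimum of $\max_i\operatorname{Lip}(w_i)$ over all motions from $\epsilon_0$ that satisfy $|s_i|\le\Phi$ for all $i$ and all $t\ge0$. The initial velocity is free within the layer. Thus $U(\Phi)$ is the least peak acceleration that any controller could achieve.

**Theorem 4.** *Suppose that $\epsilon_0$ has no zero component and that its sliding motion has a singular instant. Along that motion, let*

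$$v_*=\max\{|\dot\epsilon_i(t)|:\ \epsilon_i(t)=0,\ t\ge0,\ i=1,2,3\}\in(0,m].$$

*Then*

$$U(\Phi)\sim\alpha^\alpha(1-\alpha)^{1-\alpha}\,v_*\,\Phi^{\alpha-1}\qquad\text{as }\Phi\to0. \tag{13}$$

*Proof.* The maximum exists because the motion is at rest after a finite time, and $v_*\le m$ by (5). Set

$$\ell=\frac{\Phi}{1-\alpha},\qquad L=\frac{(\ell-\Phi)^\alpha}{\ell}=\alpha^\alpha(1-\alpha)^{1-\alpha}\Phi^{\alpha-1}.$$

In the layer, $|\sigma_i|\le2\Phi^\alpha$. By Lemma 1, admissible motions and their derivatives approach those of the sliding motion uniformly as $\Phi\to0$. Fix a small $\tau>0$.

*Lower bound.* Near a time at which $v_*$ is attained, and for small $\Phi$, the corresponding component $\epsilon_i$ of any admissible motion sweeps $[-\ell,\ell]$ with speed at least $v_*-\tau$. The layer constraint forces $w_i\ge L\ell$ at $\epsilon_i=-\ell$, and $w_i\le-L\ell$ at $\epsilon_i=\ell$. Hence $\operatorname{Lip}(w_i)\ge L(v_*-\tau)$.

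*Upper bound.* Take $w_i=-G(\epsilon_i)$, where $G$ is odd, $G(u)=Lu$ on $[0,\ell]$, and $G(u)=(u-\Phi)^\alpha$ for $u\ge\ell$. The two pieces are tangent at $\ell$. By concavity, $0\le G'\le L$ and

$$\max\{u-\Phi,0\}^\alpha\le G(u)\le u^\alpha\qquad(u\ge0),$$

so the resulting motion is admissible.

By compactness, there is $r>0$ such that the sliding motion has $|\dot\epsilon_i|\le v_*+\tau$ whenever $|\epsilon_i|\le2r$. For small $\Phi$, the new motion therefore has $|\dot w_i|\le L(v_*+2\tau)$ where $|\epsilon_i|\le r$. Elsewhere, $|\dot w_i|$ is bounded independently of $\Phi$. Since $L\to\infty$ and $\tau$ is arbitrary, (13) follows. ∎

### E. Other component-wise surfaces

Consider now surfaces $w_i=-f_i(\epsilon_i)$, with $f_i$ continuous and $uf_i(u)>0$ for $u\ne0$. A positive rotation about the $i$th axis converges in finite time exactly when $1/f_i$ is integrable at $0^+$. Singular instants are defined as before, by $\epsilon_i=0\ne\dot\epsilon_i$.

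**Theorem 5.** *(a) If this integrability holds for at least two indices, every neighborhood of the identity contains a sliding arc on which $w$ is not Lipschitz.*

*(b) Let $f_1=f_2=f_3=f$ be a terminal nonlinearity, and let $\bar\epsilon$ be a point of a coordinate axis with angle in $(\pi/2,\pi)$. Every sliding motion starting off the axis and close enough to $\bar\epsilon$ has infinitely many singular instants in finite time at which $w$ is not Lipschitz. The angle $\pi/2$ cannot be lowered for this class.*

*Proof.* (a) After a cyclic permutation, the indices are $1$ and $2$. Integrability implies $\limsup_{u\downarrow0}f_i(u)/u=\infty$ for both. So there are arbitrarily small $y,z>0$ with $f_2(y)/y\ne f_3(z)/z$. At $(0,y,z)$,

$$\dot x=yf_3(z)-zf_2(y)\ne0.$$

By Peano's theorem a sliding arc passes through this point. It crosses $x=0$ with nonzero speed, so $w_1=-f_1(x)$ is not Lipschitz on it.

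(b) The numbers $\zeta$ and $f(\zeta)$ lie in a common closed sector between consecutive multiples of $\pi/4$. Hence Lemma 3 applies with $\beta=\pi/4$, and the motion reaches the axis with $\varphi\to+\infty$.

At each sufficiently late passage through $x=0$, (9) gives $\dot x=yf(z)-zf(y)\ne0$. It also gives $f(x)/x\to\infty$ as $x\to0$, so $w_1$ is not Lipschitz there.

Finally, $h(u)\to(1-u)/(1+u)$ as $\alpha\to0$, for each fixed $u>0$. Thus $\theta_c\to\pi/2$, and Theorem 2(a) proves optimality. ∎

Part (b) includes the fast terminal and fixed-time surfaces obtained by adding a positive linear or superlinear term to $u^\alpha$.

## V. Numerical values and discussion

The table evaluates the formulas above for some exponents. The value $9/11$ is the one used in [2]. No simulation is involved.

| $\alpha$ | $\theta_c$ | Lower bound on $P(\theta)$ for all $\theta$ | $\alpha^\alpha(1-\alpha)^{1-\alpha}$ |
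|---|---|---|---|
| $9/11$ | $7.6^\circ$ | $0.37$ | $0.62$ |
| $7/9$ | $9.5^\circ$ | $0.34$ | $0.59$ |
| $5/7$ | $12.7^\circ$ | $0.28$ | $0.55$ |
| $3/5$ | $19.1^\circ$ | $0.17$ | $0.51$ |

The critical angle is small for exponents close to one, but the divergence in (13) is then slow. With $\alpha=9/11$ and $\Phi=10^{-3}$, as in [2], the leading term is below $0.17$ in normalized units. For comparison, the acceleration $\alpha\eta z^{2\alpha-1}$ of a large single-axis maneuver peaks at about $0.47$. The results are therefore consistent with the good simulated performance reported in [2]. The obstruction becomes significant for thinner layers and smaller exponents.

The singularity can be avoided by giving up the component-wise structure. With a radial power of the kind used in [9], $w=-\epsilon/\|\epsilon\|^{1-\alpha}$, the cross product in (3) vanishes. The motion is then geodesic, and $\|\dot w\|=\alpha\eta\|\epsilon\|^{2\alpha-1}$ is bounded for $\alpha\ge1/2$.

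Three limits of the analysis should be noted. The sharpness of $\theta_c$ concerns ideal sliding motions; the number of relay excursions below $\theta_c$ is not determined. The set $\mathcal Z$ has positive volume, but its volume is not estimated. Surfaces written in terms of $\dot\epsilon$ instead of $\omega$ are not covered.

## VI. Conclusion

The condition $\alpha>1/2$, which makes scalar terminal sliding possible with bounded control, does not do so for the component-wise quaternion surface (1). Asymptotically half of the small attitude errors require unbounded torque on this surface. The singularities can accumulate in finite time exactly when the initial angle is allowed to exceed $\theta_c$. For $\alpha>1/2$, a relay with sufficient gain still brings every motion starting on the surface to rest in finite time, but above that angle it may lose and recover the sliding mode infinitely often on the way.
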